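# When to Remove Label Smoothing: A Sharp Threshold for Deep Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing regularization (LSR) can help early in training and hurt later, so how should it be removed? We answer this question for gradient flow on homogeneous networks, including bias-free ReLU networks of any depth $L$. Once the data are fitted, there is a sharp threshold at smoothing strength $1/(t(\log t)^{2-2/L})$. Faster removal leaves the usual max-margin bias. At the threshold, the rescaled weights converge to a KKT point of a new problem that also penalizes the mean margin. Slower removal makes the mean margin the primary objective. We also prove that gradual removal helps at both ends of training. It fits the data from every initialization with zero output and nonsingular tangent kernel, including some at which one-hot training fails. For linear models on anisotropic Gaussian classes, it reaches a target error $\epsilon$ with $O(d)$ examples, while one-hot SGD can need nearly $1/\epsilon$ examples with any learning rates, momentum and stopping time.

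## 1 Introduction

LSR (Szegedy et al., 2016) replaces a one-hot label $\mathbf y$ by $(1-\theta)\mathbf y+\theta\hat{\mathbf y}$, where $\hat{\mathbf y}$ is uniform or comes from a teacher. It often improves accuracy and calibration (Müller et al., 2019).

Xu et al. (2020) asked how LSR helps optimization and for how long it should be used. Their two-stage algorithm, TSLA, sets $\theta$ to zero partway through training. Their analysis compares upper bounds on gradient norms. It shows a gain when the gradient computed from $\hat{\mathbf y}$ is already an accurate estimate of the true gradient, which uniform labels need not provide. It leaves open which classifier a schedule $\theta(t)$ produces, and whether one-hot training could have produced an equally good one.

We answer both questions without any assumption on the accuracy of $\hat{\mathbf y}$. Our contributions are as follows.

- **Early stage.** Annealing uniform LSR fits the training set from any zero-output initialization with nonsingular tangent kernel. One-hot training can fail from the same point. (Section 4)
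- **Late stage.** Our main result determines the implicit bias of LSR schedules in deep homogeneous networks. The max-margin bias is replaced precisely when $\theta(t)\,t(\log t)^{2-2/L}$ does not tend to zero. (Section 5.1)
- **Sample complexity.** Slow annealing can reduce the number of examples from a power of $1/\epsilon$ to $O(d)$. The comparison is with a lower bound, which covers one-hot SGD and also TSLA run to convergence. (Section 5.2)

## 2 Related Work

With one-hot labels, gradient descent on separable linear problems maximizes the margin (Soudry et al., 2018). Lyu and Li (2020) proved the corresponding KKT property for homogeneous networks. Ji and Telgarsky (2020) proved directional convergence using Kurdyka–Łojasiewicz inequalities, a tool we also use. Schechtman and Schreuder (2025) treated stochastic subgradient descent. In these works the loss is fixed and decreases in every margin. An annealed smoothed loss has neither property. Schedules of optimizer parameters are known to affect implicit bias (Gronich and Vardi, 2026; Wang et al., 2026).

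For constant LSR, Guo et al. (2025) studied conditioning in the unconstrained feature model. Closest to our work, Beck et al. (2026) showed for linear models that constant LSR clusters the logits and that its population minimizer on Gaussian data is Fisher's discriminant. They and Puli et al. (2023) showed that equal margins recover a noiseless feature once $n>d$. The inefficiency of logistic regression on well-separated Gaussian classes goes back to Efron (1975). We treat time-varying LSR in nonlinear networks, and our lower bound holds along entire one-hot trajectories.

The first step of Theorem 1 is the lazy-training argument of Chizat et al. (2019). Converting a schedule into weight decay by rescaling is in the spirit of Li and Arora (2020). Flows with a moving penalty were studied in the convex case by Attouch and Cominetti (1996).

## 3 Preliminaries and Notations

There are $n$ examples and $K$ classes. Example $\mathbf x_i$ has true class $k_i$ and smoothing distribution $\hat{\mathbf y}_i$. The network has logits $f(w;\mathbf x)\in\mathbb R^K$. For each pair $j=(i,k)$ with $k\ne k_i$, define the margin $q_j$ and two weights:

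$$
q_j(w)=f_{k_i}(w;\mathbf x_i)-f_k(w;\mathbf x_i),\qquad
p_j(w)=\tfrac1n\,\mathrm{softmax}_k f(w;\mathbf x_i),\qquad
\omega_j=\tfrac1n\hat y_{ik}.
$$

The mean cross-entropy with smoothed labels is $F_\theta=F+\theta M$, where

$$
F(w)=\frac1n\sum_i\log\Big(1+\sum_{k\ne k_i}e^{-q_{ik}(w)}\Big),\qquad M(w)=\sum_j\omega_jq_j(w).
$$

Thus $F$ is the one-hot loss and $M$ is a weighted mean margin. With $\partial$ the Clarke subdifferential, we study any locally absolutely continuous solution of

$$
\dot w(t)\in-\partial F_{\theta(t)}(w(t))\quad\text{for a.e. }t\ge0. \tag{1}
$$

**Assumption 1.** The margins are locally Lipschitz, positively homogeneous of degree $L\ge1$, and definable in an o-minimal structure containing the exponential function.

**Remark.** This is the setting of Ji and Telgarsky (2020). It includes bias-free networks built from linear, convolutional, ReLU and max-pooling layers.

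**Assumption 2.** The schedule $\theta(t)\in[0,1)$ is nonincreasing, right-continuous and piecewise $C^1$. For large $t$ it equals $\kappa t^{-a}(\log t)^\gamma$, where $\kappa\ge0$, $a>0$ and $\gamma\in\mathbb R$.

**Remark.** One-hot training and TSLA have $\kappa=0$. We put

$$
m=2-\frac2L,\qquad c(t)=\theta(t)\,t(\log t)^m,\qquad c=\lim_{t\to\infty}c(t)\in[0,\infty].
$$

**Assumption 3.** For some $t_0$, we have $\theta(t_0)\le1/2$ and $F_{\theta(t_0)}(w(t_0))<(\log2)/n$.

**Remark.** For $\theta=0$ this is the usual condition that the data have been fitted once. Theorem 1 gives schedules that guarantee it.

**Definition 1 (KKT points).** For $0\le c<\infty$ and for $c=\infty$, respectively, consider

$$
(P_c)\quad \min_u\ \frac{\|u\|^2}{2L}+cM(u)\ \ \text{s.t. } q_j(u)\ge1\ \ \forall j,
\qquad
(P_\infty)\quad \min_u\ M(u)\ \ \text{s.t. } q_j(u)\ge a\ \ \forall j.
$$

A feasible $u$ is a KKT point if there are $h_j\in\partial q_j(u)$ and $\lambda_j\ge0$, with $\lambda_j=0$ for inactive constraints, such that

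$$
\frac uL=\sum_j(\lambda_j-c\,\omega_j)h_j\ \ \text{for }(P_c),\qquad 0=\sum_j(\lambda_j-\omega_j)h_j\ \ \text{for }(P_\infty). \tag{2}
$$

Problem $(P_0)$ is ordinary margin maximization.

## 4 Convergence Analysis of the Early Stage

In this section the smoothing is uniform. Fix $\theta_1\in(0,1/2]$ so small that a smoothed label has entropy below $(\log2)/n$. Hold $\theta=\theta_0$ for time $T_1$, and then lower it linearly to $\theta_1$ over time $T_2$. The following theorem is proved in Appendix B.

**Theorem 1.** Under Assumption 1, suppose that all margins vanish at $w(0)$ and are $C^1$ near $w(0)$ with linearly independent gradients. If $\theta_0<1$ is close enough to $1$, then for all sufficiently large $T_1,T_2$, Assumption 3 holds at $t_0=T_1+T_2$.

**Remark.** The rank condition is needed only at initialization. During annealing the weights may travel far and the kernel may become singular.

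The conclusion is false for one-hot training. Let $f_1-f_2=[\langle v,\mathbf x\rangle]_+-[\langle \tilde v,\mathbf x\rangle]_+$, with $\mathbf x_1=(1,0)$ in class 1 and $\mathbf x_2=(2,1)$ in class 2. The initialization $v=\tilde v=(\delta,1)$, $\delta>0$, satisfies the hypothesis. With $\theta=0$ we have $\dot v_1=p_1\sigma_1-2p_2\sigma_2$, where $\sigma_i\in[0,1]$ is the ReLU derivative at $\langle v,\mathbf x_i\rangle$. Initially $p_1=p_2=1/4$ and $\sigma_2=1$, so $\dot v_1\le-1/5$ on a time interval independent of $\delta$. For small $\delta$, $v_1$ becomes negative. From then on $\sigma_1=0$, so $v_1$ stays negative and $q_1\le0$ forever.

## 5 A Sharp Threshold for Annealed Label Smoothing

Our analysis rests on a change of variables. Put

$$
b=\log t,\qquad s=\log b,\qquad u=w/b^{1/L}.
$$

By homogeneity, (1) is equivalent to $du/ds\in-\partial_u\Phi$, where

$$
\Phi(u,s)=t\,b^{m-1}F(b^{1/L}u)+c(t)M(u)+\frac{\|u\|^2}{2L}. \tag{3}
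$$

The first term is a steepening penalty for the constraints $q_j\ge1$. The last is a weight decay created by the rescaling. LSR competes with this weight decay through $c(t)$. The difficulty is that $\Phi$ need not decrease, and nothing bounds $u$ in advance.

### 5.1 Convergence Results

The proofs of the next three theorems are in Appendices C–E.

**Theorem 2.** Under Assumptions 1–3, if $c<\infty$, then $w(t)/(\log t)^{1/L}$ converges to a KKT point of $(P_c)$.

**Theorem 3.** Under Assumptions 1–3, if $c=\infty$, then the following hold.

1. We have $\min_jq_j(w(t))\ge(a-o(1))\log t$ and $M(w(t))=O(\log t)$. Every limit point of $u$ is a KKT point of $(P_\infty)$.
2. Suppose that all $\omega_j>0$, that $u$ is bounded, and that near each limit point the margins are $C^2$ with linearly independent gradients. Then $u$ converges to a KKT point of the interpolation problem $\min\|u\|^2$ subject to $q_j(u)=a$ for all $j$.
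3. Suppose that all $\omega_j>0$, the model is linear, and the data are separable. Then Assumption 3 holds automatically, $u$ is bounded, and every limit point solves the linear program $(P_\infty)$.

**Remark.** For $\kappa=0$, Theorem 2 recovers the conclusions of Lyu and Li and of Ji and Telgarsky. The first stage of TSLA can therefore affect which max-margin KKT point is reached, but it cannot change the limiting problem. For $c>0$, the coefficients in (2) may be negative, which is impossible when $c=0$.

**Remark.** The threshold is sharp for every $L$. Take two classes, uniform smoothing, and $q_j(w)=\|w\|^{L-1}\langle w,z_j\rangle$ with $z_1=(1,0)$ and $z_2=(2,1)$. The max-margin direction is $(1,0)$. In that direction the second constraint is inactive, so the second coordinate of (2) fails for every $c\in(0,\infty]$. For $L=1$ and finite $c$, the limit is $(1,-\min\{c/4,1\})$.

Theorem 2 also has a version for SGD with a constant learning rate $\eta$. In epoch $k$, partition the data into mini-batches $B$ in any way. For each batch, update $w\leftarrow w-\frac\eta n\sum_{i\in B}\nabla\ell_i(w)$, where $\ell_i$ is the loss of example $i$ at smoothing strength $\theta(k\eta)$. Let $w_k$ be the weights at the start of epoch $k$.

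**Theorem 4.** Under Assumptions 1 and 2, let $c<\infty$ and let the margins be $C^2$ away from the origin. If $\|w_k\|\le k^{o(1)}$ and $F(w_k)=O(k^{-\delta})$ for some $\delta>0$, then $w_k/(\log k)^{1/L}$ converges to a KKT point of $(P_c)$.

### 5.2 Sample Complexity

We now show that the negative coefficients in (2) can give an unbounded statistical gain. Take $K=2$, uniform smoothing, and $f_1-f_2=\langle w,\mathbf x\rangle$ in dimension $d\ge2$. Write $z=\pm\mathbf x$ according to the class, and let $z\sim N(\mu,\Sigma)$ with $\Sigma\succ0$ and $\mu\ne0$. With $R=\|\mu\|_{\Sigma^{-1}}$ and $Q$ the Gaussian tail function, every $w\neq 0$ has test error

$$
\mathrm{err}(w)=\Pr(\langle w,z\rangle\le0)=Q\big(R\,\mathrm{eff}(w)\big),\qquad \mathrm{eff}(w)=\frac{\langle w,\mu\rangle}{R\|w\|_\Sigma}\le1.
$$

The Bayes error is $Q(R)$. Fix $\zeta\in(0,1)$ and define

$$
\epsilon=Q((1-\zeta)R),\qquad \rho=R^{-1}\inf\{\|w-\mu\|_{\Sigma^{-1}}:\mathrm{err}(w)\le\epsilon\}.
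$$

Rescaling $\Sigma$ does not change $\rho$. Moreover, $\rho>0$ whenever $\mathrm{eff}(\mu)<1-\zeta$. This holds for small $\zeta$ unless $\mu$ is an eigenvector of $\Sigma$. The next theorem is proved in Appendix F.

**Theorem 5.** Draw $z_1,\dots,z_n$ independently.

1. There is $C_\zeta$ such that, if $n\ge C_\zeta d$ and $R\ge6\sqrt{\log(n/d)}$, the following holds with probability at least $0.9$. For every initialization and every schedule with $c=\infty$, we have $\mathrm{err}(w(t))\le\epsilon$ for all large $t$.
2. If $n<\frac12\exp\big(\frac12(\rho R-\sqrt d)_+^2\big)$, then with probability at least $1/2$, every nonnegative combination of the $z_i$ has error greater than $\epsilon$.
3. For every $\zeta$, the supremum of $\rho/(1-\zeta)$ over $(\mu,\Sigma)$ is at least $1$, already for $d=2$.

**Remark.** A negative one-hot gradient is a nonnegative combination of the $z_i$. Part 2 therefore covers all iterates of one-hot SGD started at zero. The learning rates, batches, number of epochs, momentum, stopping time and decoupled weight decay (with nonnegative shrinkage factors) are arbitrary. It also covers the $\ell_2$-regularized one-hot minimizers and the max-margin classifier, which is the limit of TSLA. It does not cover preconditioned methods such as Adam, or TSLA stopped at a finite time.

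As the noise is scaled to zero, $\epsilon=\exp(-(1+o(1))(1-\zeta)^2R^2/2)$. This gives the last column of Table 1. By part 3, the lower bound there can be nearly $1/\epsilon$.

**Table 1.** Number of examples needed by a linear model to reach test error $\epsilon$.

| Schedule | Any separable distribution | Gaussian classes, vanishing noise |
|---|---|---|
| One-hot, or TSLA run to convergence | $\tilde O(d/\epsilon)$ | at least $\epsilon^{-\rho^2/(1-\zeta)^2+o(1)}$ |
| Fixed $\theta>0$, run to convergence | $\infty$ in the worst case | not analyzed here |
| Annealed, $c=\infty$ | $\tilde O(d/\epsilon)$ | $O_\zeta(d)$ |

The $\tilde O(d/\epsilon)$ entries are the VC bound, since these schedules separate the training set. For the entry $\infty$, let $z=(-2,1)$ with a small probability $\pi$, and let $z$ be uniform on $\{(1,0),(0,1)\}$ otherwise. The vector $(1,3)$ separates this distribution. For fixed $\theta$ and $\pi\to0$, the minimizer of the smoothed loss tends to a positive multiple of $(1,1)$, which misclassifies $(-2,1)$.

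## 6 Conclusions

The rate at which LSR is removed determines the problem that training eventually solves, and the threshold is $1/(t(\log t)^{2-2/L})$. Slow annealing keeps the worst-case guarantee of one-hot training for linear models, and it can need far fewer examples.

Our results are asymptotic in training time, and for nonlinear networks they give KKT points, which need not be global optima. Theorem 3(2) and Theorem 4 assume properties of the trajectory. A sample-complexity separation for nonlinear networks remains open.

## Appendix A. Technical Lemmas

Dots denote $d/dt$, primes on curves denote $d/ds$, and differential relations hold almost everywhere. In Appendices A and C–E, constants may depend on the data, network, schedule and trajectory. We use four standard facts.

- **(F1)** $\partial F_\theta\subset\sum_j(\theta\omega_j-p_j)\partial q_j$, and each $\partial q_j$ is locally bounded with closed graph (Clarke, 1983).
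- **(F2)** If $h\in\partial q_j(w)$, then $\langle h,w\rangle=Lq_j(w)$. Also $\partial q_j(xw)=x^{L-1}\partial q_j(w)$ for $x>0$ (Lyu and Li, 2020).
- **(F3)** Along an absolutely continuous curve, $\frac d{dt}q_j(w)=\langle h,\dot w\rangle$ for all $h\in\partial q_j(w)$ (Davis et al., 2020).
- **(F4)** Let $E$ be definable, locally Lipschitz and bounded below on a bounded open set, and let $E_0\in\mathbb R$. There are $\delta>0$ and a continuous increasing $\psi:[0,\delta)\to[0,\infty)$, $C^1$ on $(0,\delta)$, such that $\psi'(E-E_0)\operatorname{dist}(0,\partial E)\ge1$ wherever $0<E-E_0<\delta$ (Kurdyka, 1998; Bolte et al., 2007).

**Lemma 1.** Let $E$ be as in (F4). Suppose that along a locally absolutely continuous curve in its domain, $E'\le-\varphi^2/C$ and $\operatorname{dist}(0,\partial E)\le C\varphi$ for some $\varphi(s)>0$. Then $\int^\infty\varphi\,ds<\infty$.

*Proof.* The value of $E$ decreases strictly to a limit $E_0$. By (F4), eventually $-\frac d{ds}\psi(E-E_0)\ge\varphi/C^2$. Integrate. ∎

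Write $V=F_{\theta(t)}(w(t))$ and $A=\sum_jp_jq_j/F$. By (F1)–(F3), solutions of (1) satisfy

$$
\langle w,\dot w\rangle=L(FA-\theta M),\qquad \dot V=-\|\dot w\|^2+\dot\theta M. \tag{4}
$$

At any point with $F<(\log2)/n$, we have

$$
\min_jq_j\ge-\log(e^{nF}-1)>0,\qquad A\ge\tfrac12\min_jq_j,\qquad A=-\log F+O(1). \tag{5}
$$

Indeed, the one-hot loss $l_i$ of each example is at most $nF$, which gives the first bound. The sum $S=\sum_jp_j=\frac1n\sum_i(1-e^{-l_i})$ lies in $[F/2,F]$, which gives the second. Finally, $q_{ik}=-\log p_{ik}-\log n-l_i$, and the distribution $p/S$ has bounded entropy. Hence $FA=S(-\log S+O(1))$. Since $S/F=1-O(F)$, the third bound follows.

Set $\beta=1$ if $c<\infty$, and $\beta=a$ if $c=\infty$. In both cases $0<\beta\le1$ and $\dot\theta\le-(\beta-o(1))\theta/t$.

**Lemma 2.** Under Assumptions 1–3, $F(w(t))\le t^{-\beta+o(1)}$.

*Proof.* Suppose that $\theta\le1/2$ and an example has true-class probability at most $1/2$. Its label puts mass at least $1/2$ on that class, so its smoothed loss is at least $\log2$. Thus $V<(\log2)/n$ forces all margins to be positive, and then $M\ge0$ and $F\le V$. By (4), $V$ is nonincreasing after $t_0$, including at jumps of $\theta$. By (5), $A$ is bounded away from zero.

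We next show that $V\to0$. Integrating (4) gives $\int^\infty\|\dot w\|^2dt<\infty$ and $\int^\infty\theta M\,dt/t<\infty$. The first bound and Cauchy–Schwarz give $\|w\|^2\le Ct$. Hence $(FA-\theta M)^2\le Ct\|\dot w\|^2$, and

$$
\int^\infty\big[\theta M+(FA-\theta M)^2\big]\frac{dt}t<\infty.
$$

So $\theta M$ and $FA$ tend to zero along a common sequence of times. By monotonicity $V\to0$, and therefore $A\to\infty$.

Fix $\delta\in(0,\beta)$ and let $Z=tV+\frac\delta{2L}\|w\|^2$. For large $t$ we have $F\le\delta FA\le\frac\delta L\langle w,\dot w\rangle+\delta V$. Therefore

$$
\begin{aligned}
\dot Z&\le(1-\beta+\delta)V+F+\tfrac\delta L\langle w,\dot w\rangle-t\|\dot w\|^2\\
&\le(1-\beta+2\delta)V+\tfrac{2\delta}L\langle w,\dot w\rangle-t\|\dot w\|^2\\
&\le(1-\beta+2\delta)V+\frac{\delta^2\|w\|^2}{L^2t}\ \le\ (1-\beta+2\delta)\frac Zt.
\end{aligned}
$$

Thus $F\le Z/t=O(t^{-\beta+2\delta})$ for every small $\delta$. ∎

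Set $\chi=1$ if $c<\infty$, and $\chi=c(t)$ if $c=\infty$. For large $t$ we have $\chi\ge1$, and both $1/\chi$ and $c(t)/\chi$ are nonincreasing. Define

$$
\Lambda=\frac{tb^mF(w)}\chi,\qquad \Psi=\frac\Phi\chi=\frac\Lambda b+\frac{c(t)}\chi M(u)+\frac{\|u\|^2}{2L\chi}.
$$

**Lemma 3.** Under Assumptions 1 and 2, let $w(t)$ be any locally absolutely continuous curve with $F(w(t))\le t^{-\beta+o(1)}$. Suppose that for large $s$,

$$
u'=-v+e,\qquad v\in\partial_u\Phi(u,s),\qquad\|e\|\le1/b.
$$

Then $\Psi$ is bounded, $\Lambda\le C(1+\|u\|\|v\|/\chi)$, and every limit point of $u$ is a KKT point of $(P_c)$, including when $c=\infty$.

*Proof.* Take $s$ large, so that all margins are positive. By (F1) and (F2), there are $h_j\in\partial q_j(u)$ with

$$
\frac v\chi=\frac u{L\chi}+\sum_j\Big(\frac{c(t)}\chi\omega_j-\lambda_j\Big)h_j,\qquad\lambda_j=\frac{tb^mp_j(w)}\chi\in[0,\Lambda]. \tag{6}
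$$

By (5), $A\ge\beta b/2$. Taking the inner product of (6) with $u$ gives

$$
-\frac{\langle u,v\rangle}\chi=\frac{L\Lambda A}b-\frac{Lc(t)M(u)+\|u\|^2/L}\chi\ \ge\ \frac{L\beta\Lambda}2-2L\Psi. \tag{7}
$$

Let $X$ be the derivative of $\Lambda/b$ in $s$ at fixed $u$. At fixed $u$, the derivative of $\log F(b^{1/L}u)$ is $-A$, and that of $\log(tb^{m-1}/\chi)$ is $\beta b+O(1)$. By (5),

$$
X=\frac\Lambda b\big(\beta b+\log F+O(1)\big)=\frac\Lambda b\big(\log\Lambda+O(s)\big). \tag{8}
$$

The other two terms of $\Psi$ are nonincreasing at fixed $u$. Hence, by (F3),

$$
\Psi'\le\frac{-\|v\|^2+\|v\|/b}\chi+X\le-\frac{3\|v\|^2}{4\chi}+\frac1{b^2}+X.
$$

We bound $X$ in two cases.

- Suppose $\Lambda\ge8\Psi/\beta$. Then (7) gives $\|u\|\|v\|\ge\chi L\beta\Lambda/4$, while $\|u\|^2\le2L\chi\Psi\le\chi L\beta\Lambda/4$. Hence $\|v\|^2/\chi\ge\beta\Lambda/4$. The first form of (8) gives $X\le o(1)\Lambda\le\|v\|^2/(4\chi)$.
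- Suppose $\Lambda<8\Psi/\beta$. The second form of (8) gives $X\le Cse^{-s}(\Psi+2)\log(\Psi+2)$.

In either case,

$$
\Psi'\le-\frac{\|v\|^2}{2\chi}+Cse^{-s}(\Psi+2)\log(\Psi+2).
$$

The derivative of $\log\log(\Psi+2)$ is thus at most $Cse^{-s}$, so $\Psi$ is bounded. Integrating again gives $\int^\infty\|v\|^2\chi^{-1}ds<\infty$. The bound on $\Lambda$ follows from (7).

Now use the time $\tau$ defined by $d\tau=\chi\,ds$. Then $du/d\tau=(-v+e)/\chi$ and $\int^\infty\|v/\chi\|^2d\tau<\infty$. Suppose $u(\tau_k)\to\bar u$ with $\tau_k\to\infty$. By Cauchy–Schwarz, $u$ moves by $o(1)$ on $[\tau_k,\tau_k+1]$. We can therefore choose times in these intervals at which (6) holds, $u\to\bar u$ and $v/\chi\to0$.

At these times $\Lambda$ is bounded. Along a subsequence the $\lambda_j$ and $h_j$ converge, and (6) becomes (2). By (5), $q_j(\bar u)\ge\beta$, so $\bar u$ is feasible. Finally, $\lambda_j\le t^{\beta-q_j(u)+o(1)}$, which tends to zero if $q_j(\bar u)>\beta$. ∎

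## Appendix B. Proof of Theorem 1

Write $F_\theta(w)=G_\theta(q(w))$, where $G_\theta(q)=G(q)+\theta\langle\omega,q\rangle$. The Hessian of $G$ is positive definite. For uniform smoothing, $G_\theta$ is minimized at $q^*=\xi\mathbf 1$, where $\xi=\log(1+K(1-\theta)/\theta)$. Its minimum is the entropy of a smoothed label. Let $\mathcal D=G_\theta(q(w))-G_\theta(q^*)$.

*Constant stage.* Choose a ball around $w(0)$ on which the smallest singular value of the Jacobian of $q$ is bounded below. Since $G$ is strongly convex on bounded sets, $\|\nabla F_\theta\|^2\ge\mu_0\mathcal D$ on this ball, with one $\mu_0>0$ for all $\theta\in[1/2,1]$. While the flow is in the ball,

$$
\dot{\mathcal D}=-\|\dot w\|^2\le-\sqrt{\mu_0\mathcal D}\,\|\dot w\|,
$$

so its length is at most $2\sqrt{\mathcal D(0)/\mu_0}$. Since $q(w(0))=0$, we have $\mathcal D(0)\to0$ as $\theta_0\to1$. For $\theta_0$ near $1$, the flow therefore stays in the ball, and $\mathcal D(T_1)\le e^{-\mu_0T_1}\mathcal D(0)$.

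*Annealing stage.* The constants below depend only on $n,K,L,\theta_0,\theta_1$. By convexity and compactness, there is $\delta_0>0$ such that $\|q-q^*\|^2\le C\mathcal D$ whenever $\theta\in[\theta_1,\theta_0]$ and $\mathcal D\le\delta_0$. In this region, (4) and Taylor's theorem give

$$
-\tfrac1L\langle w,\dot w\rangle=\langle\nabla G_\theta(q),q\rangle=\xi\,\langle q-q^*,\nabla^2G(q^*)\mathbf 1\rangle+O(\mathcal D).
$$

By symmetry, $\xi\nabla^2G(q^*)\mathbf 1$ is a positive multiple of $\omega$, and the multiple is bounded away from zero. Hence $|\langle\omega,q-q^*\rangle|\le C(\|w\|\|\dot w\|+\mathcal D)$. Since $|\dot\theta|\le1/T_2$,

$$
\dot{\mathcal D}=-\|\dot w\|^2+\dot\theta\langle\omega,q-q^*\rangle\le-\tfrac12\|\dot w\|^2+\frac{C\|w\|^2}{T_2^2}+\frac{C\mathcal D}{T_2}.
$$

Let $Y=\mathcal D+\frac12\int_{T_1}^t\|\dot w\|^2$. Cauchy–Schwarz gives $\|w\|^2\le2\|w(T_1)\|^2+4T_2Y$. Thus $\dot Y\le C\|w(T_1)\|^2/T_2^2+CY/T_2$. As long as $\mathcal D\le\delta_0$, Grönwall's inequality yields

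$$
\mathcal D\le C\big(\mathcal D(T_1)+\|w(T_1)\|^2/T_2\big).
$$

The right side is arbitrarily small for large $T_1,T_2$. So the bound holds throughout the stage, and the final loss is below $(\log2)/n$. ∎

## Appendix C. Proof of Theorem 2

By Lemma 2, the hypotheses of Lemma 3 hold with $e=0$. We prove that $u$ converges under those hypotheses alone. Lemma 3 then identifies the limit.

Here $\chi=1$, so $\Phi$ and $u$ are bounded. Hence $\Lambda\le Cb$ and $\Lambda\le C(1+\|v\|)$. By Assumption 2, there is $\alpha\in(0,1/2)$ such that $\nu=b^{-\alpha}$ satisfies $|c(t)-c|\le C\nu$. Since $\Lambda|\log\Lambda|\le1+\Lambda\log(Cb)$, equation (8) gives

$$
|X|\le C(1+\|v\|)\,s/b\le C(1+\|v\|)\nu^2. \tag{9}
$$

Regard $b=\nu^{-1/\alpha}$ and $t=e^b$ as functions of $\nu$. For a large constant $B$, define

$$
E(u,\nu)=tb^{m-1}F(b^{1/L}u)+cM(u)+\frac{\|u\|^2}{2L}+B\nu^2.
$$

This function is definable, locally Lipschitz and bounded below on the product of a large open ball and $(0,1)$. Since $\nu'=-\alpha\nu$, (F3) and (9) give

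$$
E'=\langle v+O(\nu),-v+e\rangle+X-2\alpha B\nu^2\le-\|v\|^2+C\nu\|v\|+(C-2\alpha B)\nu^2.
$$

Here $C$ does not depend on $B$. For large $B$, we obtain $E'\le-\frac14(\|v\|+\nu)^2$.

To bound $\partial E$, fix a time $s_0$. The difference $E(u,\nu)-\Phi(u,s_0)$ is a smooth function of $(q(u),\nu)$. At the current point its gradient in $q$ is $(c-c(t))\omega$, and its derivative in $\nu$ is $2B\nu-X/(\alpha\nu)$. Clarke's chain and sum rules, together with (9), give

$$
\operatorname{dist}(0,\partial E)\le\|v\|+C\nu+|X|/(\alpha\nu)\le C(\|v\|+\nu).
$$

By Lemma 1, $\int^\infty(\|v\|+\nu)\,ds<\infty$. Since $\|u'\|\le\|v\|+\nu$, the curve $u$ has finite length and converges. ∎

## Appendix D. Proof of Theorem 3

*Part 1.* This follows from Lemmas 2 and 3 and from (5), since $M(u)\le\Psi$.

*Part 2.* Let $J(u)$ be the Jacobian of $q$. By compactness of the limit set, $JJ^\top\succeq\sigma I$ at all large times for some $\sigma>0$. Define $G_\theta$ as in Appendix B. Since all $\omega_j>0$, it has a unique minimizer $q^*$, at which $p=\theta\omega$. Put

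$$
r=p(w)/\theta-\omega,\qquad D=\big(G_\theta(q(w))-G_\theta(q^*)\big)/\theta.
$$

The numerator of $D$ is the mean KL divergence from the smoothed labels to the predictions. With $\phi(x)=x-1-\log x$, this gives

$$
D=\sum_j\omega_j\,\phi(1+r_j/\omega_j)+O(\theta\|r\|^2).
$$

The last term is nonnegative and comes from the true classes. Thus $D\asymp\|r\|^2$ whenever either quantity is small.

We also have $G=-\frac1n\sum_i\log(1-n\sum_kp_{ik})$, and the arguments of the logarithms are at least $1/2$. Hence $|G(q(w))-G(q^*)|\le C\theta\|r\|$. Using $\|\dot w\|^2=\theta^2b^m\|J(u)^\top r\|^2$, we get

$$
t\dot D=-\frac{t\|\dot w\|^2}\theta-\frac{t\dot\theta}{\theta^2}\big(G(q(w))-G(q^*)\big)\le-\sigma c(t)\|r\|^2+C\|r\|.
$$

For any fixed $\delta>0$, the right side is at most $-1$ when $D\ge\delta$ and $t$ is large. Therefore $D\to0$. Then $Y=c(t)^2D$ satisfies

$$
t\dot Y\le c(t)\big(-Y/C+C\sqrt Y\big)+CY,
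$$

so $Y$ is bounded. Consequently $c(t)r$ is bounded, and so is

$$
u'=J(u)^\top c(t)r-u/L. \tag{10}
$$

Since $r\to0$, we have $q_j(w)=\log(1/\theta)+O(1)$. Thus $g(u):=q(u)-a\mathbf 1=O(se^{-s})$ along the trajectory.

Let $J^+=J^\top(JJ^\top)^{-1}$, $\Pi=I-J^+J$ and $\nu=b^{-1/4}$. Following Fletcher (1970), correct the objective by the least-squares multipliers:

$$
E(u,\nu)=\frac{\|u\|^2}{2L}-\frac{\langle u,J^+(u)g(u)\rangle}L+B\nu^2.
$$

Here $u$ ranges over a finite union of small open balls covering the limit set, and $\nu\in(0,1)$. On this domain $E$ is $C^1$, definable and bounded. Along the trajectory, $\nabla_uE=\Pi u/L+O(\nu^2)$, and (10) gives $\Pi u'=-\Pi u/L$. Hence

$$
E'=-\|\Pi u\|^2/L^2+O(\nu^2)-B\nu^2/2.
$$

For large $B$, Lemma 1 applies with $\varphi=\|\Pi u\|+\nu$, so $\int^\infty\|\Pi u\|\,ds<\infty$.

Finally, $u'=-\Pi u/L+J^+g'$, and therefore

$$
(u-J^+g)'=-\Pi u/L-(J^+)'g.
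$$

The right side is integrable, because $(J^+)'$ is bounded. So $u$ converges. At the limit, $g=0$ and $\Pi u=0$, which are the KKT conditions of the interpolation problem.

*Part 3.* Choose $\bar w$ with $F(\bar w)<(\log2)/(2n)$. Convexity gives $\frac12\frac d{dt}\|w-\bar w\|^2\le F_\theta(\bar w)-F_\theta(w)$. If Assumption 3 failed, the right side would eventually stay below $-(\log2)/(2n)$, which is impossible.

By part 1, the margins of $u$ are positive and $M(u)$ is bounded, so $q(u)$ is bounded. The component of $w$ in the kernel of the linear map $q$ is constant. Hence $u$ is bounded. KKT points of a linear program are optimal, which completes the proof. ∎

## Appendix E. Proof of Theorem 4

We may assume $\delta\le1$. Put $t=k\eta$. Since $c<\infty$, we have $\theta=O(1/t)$ and $\dot\theta=O(1/t^2)$. Since $F(w_k)\to0$, we have $\|w_k\|\to\infty$.

On the ball of radius $t^{-\delta/2}$ around $w_k$, the first two derivatives of $q$ are at most $t^{o(1)}$ by homogeneity. There the margins vary by $o(1)$ and $F$ varies by a bounded factor. Each $\ell_i$ therefore has gradient and Hessian of norm at most $(F+1/t)t^{o(1)}$, and the whole epoch stays in the ball. Expanding each update around $w_k$ shows that the piecewise linear interpolation of the $w_k$ satisfies

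$$
\dot w=-\nabla F_{\theta(t)}(w)+\tilde e,\qquad\|\tilde e\|\le(F+1/t)^2\,t^{o(1)}.
$$

Fix $\delta_1\in(0,1)$, and consider large times at which $V\ge t^{-1+\delta_1}$. Since $0\le\theta M\le t^{-1+o(1)}$, we have

$$
\|\nabla F_\theta\|\ge L(FA-\theta M)/\|w\|\ge Vt^{-o(1)}\ge2\|\tilde e\|.
$$

The last step uses $V\le t^{-\delta+o(1)}$. At such times,

$$
\dot V\le-\tfrac12\|\nabla F_\theta\|^2\le-Vt^{-1+\delta_1/2}.
$$

It follows that $t^{1-\delta_1}V\le1$ eventually. As $\delta_1$ is arbitrary, $F\le t^{-1+o(1)}$ and $\|\tilde e\|\le t^{-2+o(1)}$.

After rescaling, the error is $e=tb^{1-1/L}\tilde e$, whose norm is eventually at most $1/b$. The hypotheses of Lemma 3 hold, and Appendix C applies. ∎

## Appendix F. Proof of Theorem 5

*Part 1.* By Theorem 3(3), it suffices to show that the data are separable and that every solution of $(P_\infty)$ has $\mathrm{eff}>1-\zeta$. Both statements are invariant under invertible linear maps of the inputs. So we may take $z_i=R\mathbf e_1+g_i$ with $g_i\sim N(0,I)$, and then $\mathrm{eff}(w)=w_1/\|w\|$.

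Let $\bar z$ and $\bar g$ be the sample means, and put $H(w)=\max_i\langle w,\bar g-g_i\rangle$. The smallest margin is $\langle w,\bar z\rangle-H(w)$. A solution of $(P_\infty)$ therefore minimizes $H(w)/\langle w,\bar z\rangle$ among separators.

Set $\delta=\zeta/4$ and $\tau=\sqrt{2\log(n/d)}$, so that $R\ge4\tau$. For large $C_\zeta$, each of the following events has probability at least $0.98$, with $C$ universal.

- **(a)** $\|\bar g\|\le1$, by Markov's inequality.
- **(b)** Every halfspace of Gaussian measure at least $C(d/n)\log(n/d)$ contains some $g_i$ (Haussler and Welzl, 1987).
- **(c)** The vector with entries $x_i=(-g_{i1}-(1+\delta)\tau)_+$ satisfies $\|x\|^2\le50\,d\,(d/n)^{2\delta}$. This follows from $\mathrm E\,x_i^2\le e^{-(1+\delta)^2\tau^2/2}$ and Markov's inequality.
- **(d)** Let $\Gamma$ be the $(d-1)\times n$ Gaussian matrix of the remaining coordinates. Every $y\in\ker\Gamma$ satisfies $\|y\|_2\le C\sqrt{\log(n/d)/d}\,\|y\|_1$ (Garnaev and Gluskin, 1984).

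Assume all four. As $n/d\to\infty$, we have $Q((1-\delta)\tau+1)=(d/n)^{(1-\delta)^2+o(1)}$. For large $C_\zeta$, (a) and (b) thus give

$$
H(w)\ge(1-\delta)\tau\|w\|\quad\text{for all }w. \tag{11}
$$

By linear programming duality,

$$
\min_{w_1=1}H(w)=\max\Big\{\sum_i\lambda_i(\bar g_1-g_{i1}):\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \lambda-\tfrac1n\mathbf 1\in\ker\Gamma\Big\}.
$$

For feasible $\lambda$, (d) gives $\|\lambda\|\le n^{-1/2}+2C\sqrt{\log(n/d)/d}$. With (c), we get $\|\lambda\|\|x\|\le1$ for large $C_\zeta$. The maximum is therefore at most $1+(1+\delta)\tau+1\le(1+2\delta)\tau$.

Let $w^\circ$ attain the minimum. By (11), $\|w^\circ\|\le2$. Hence $\langle w^\circ,\bar z\rangle\ge R-2>H(w^\circ)$, so $w^\circ$ separates the data.

Now let $w$ be a solution of $(P_\infty)$, rescaled to unit norm. Comparing it with $w^\circ$ and using (11) gives

$$
Rw_1+1\ge\langle w,\bar z\rangle\ge\frac{1-\delta}{1+2\delta}(R-2).
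$$

So $\mathrm{eff}(w)\ge1-3\delta-3/R>1-\zeta$ for large $C_\zeta$.

*Part 2.* We may assume $\rho R>\sqrt d$. Gaussian concentration and a union bound show that, with probability at least $1-ne^{-(\rho R-\sqrt d)^2/2}\ge1/2$, every $z_i$ satisfies $\|z_i-\mu\|_{\Sigma^{-1}}<\rho R$. The same bound then holds for every convex combination, which has error greater than $\epsilon$ by the definition of $\rho$. Positive rescaling does not change the error, and $\mathrm{err}(0)=1$.

*Part 3.* Fix $R>1/(1-\zeta)$ and $r_0<1$. Take $\mu=(\delta\sqrt{R^2-1},\,1)$ and $\Sigma=\operatorname{diag}(\delta^2,1)$, so that $\|\mu\|_{\Sigma^{-1}}=R$. If $\|w-\mu\|_{\Sigma^{-1}}\le r_0$, then $|w_1|\le\delta(R+1)$ and $w_2\ge1-r_0$. For small $\delta$, it follows that

$$
\mathrm{eff}(w)\le\frac{1+O(\delta^2)}R<1-\zeta.
$$

Hence $\rho\ge r_0/R$. Letting $r_0\to1$ and $R\to1/(1-\zeta)$ completes the proof. ∎
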